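# A Short Proof of Feature Recovery in the Compositional Kernel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit kernel ridge regression with learned coordinate weights. The central theorem of Ruan, Liu and Jordan states that, for $\ell_1$-type kernels and a small ridge penalty, stationary points in a bounded region retain every main effect, and every interacting feature whose partners are active. We give a short, self-contained proof. Instead of expanding the derivative of the objective and estimating an error, we pass to a weak limit of the residuals, where the derivative has an exact sign. Independence of the features is used only once, and can be relaxed to a single conditional independence.

## 1 Introduction

A model learns features when the representation of its input is optimized together with the predictor. Ruan, Liu and Jordan [1] study this mechanism in a setting where the representation is a vector of coordinate weights. Given a random pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[Y^2]<\infty$ and a reproducing kernel Hilbert space (RKHS) $H$, they minimize

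$$
\mathcal J(\beta,\lambda)=\min_{f\in H}\ \mathbb E\big[(Y-f(\beta\circ X))^2\big]+\lambda\|f\|_H^2 \tag{1.1}
$$

over $\beta\in\mathbb R^d$, where $(\beta\circ X)_j=\beta_jX_j$ and $\lambda>0$. The objective is nonconvex in $\beta$, which raises the following question.

> Can a stationary point of $\mathcal J$ give zero weight to a feature that helps to predict $Y$?

The central result of [1], in its Section 5.4, rules this out under suitable conditions for the Laplace kernel and its scale mixtures. Our purpose is to prove that result more simply.

### 1.1 Overview of Main Results

- (*Recovery of Main Effects and Interactions*, Section 3.) Suppose that $X_i$ adds predictive information to a set of active features. Then switching on $X_i$ decreases $\mathcal J$ for small $\lambda$, uniformly over compact sets of weights (Theorem 1). This contains Theorems 12 and 13 and Corollaries 3 and 4 of [1], with weaker hypotheses. The entire proof, including differentiability of $\mathcal J$, is in Sections 2 and 3.

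- (*Companion Results*, Appendix A.) The same preliminaries give short proofs of the quantitative expansion of the derivative and of the noise elimination theorems in [1]. Theorem 1 does not use them.

### 1.2 Related Work

- (*Feature recovery with $\ell_1$-type kernels.*) The only earlier proofs we know are in [1] and its predecessor [2]. Both approximate the derivative by a mean-corrected surrogate. From these papers we take the insight that conditional negative definiteness of $|x-x'|$ drives recovery. The Fourier formula expressing this property is classical, and also underlies distance covariance [7].

- (*Dependence of ridge regression on the kernel.*) Lemma 1 below is standard [3, 6], and the resulting formula for the minimum value is familiar in kernel learning [5]. Lemma 2 is the first variation formula of [1, 2], derived from the resolvent identity. Li and Ruan [3] have already used the integral equation to obtain such a formula for radial kernels.

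### 1.3 Technical Contributions

The derivative of $\mathcal J$ is a quadratic form in the regression residual. This form is nonpositive on variables orthogonal to all functions of $\beta\circ X$. Two obstacles remain: a ridge residual is only approximately orthogonal to those functions, and the unpenalized residual jumps when the support of $\beta$ changes.

In [1], the first obstacle is handled by a proxy derivative and frequency-domain error bounds (seven lemmas in Section 5.2). The second is handled by evaluating the leading term under a functional ANOVA model and introducing a lower semicontinuous function for each possible support (Sections 5.3 and 5.4).

We remove both obstacles with one weak limit. As $\lambda\to0$, every weak limit of residuals is *exactly* orthogonal to the functions of the limiting input. We never need to identify the limit, since it is enough to know that its fitted part does not involve $X_i$. Thus there is no proxy, error estimate, ANOVA decomposition or enumeration of supports. The style of argument is the familiar compactness proof of Poincaré-type inequalities [9, Section 5.8.1]. In addition, a resolvent identity replaces the five lemmas of the Danskin-type argument in [1, Appendix A.7].

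### 1.4 Notation

We write $L^2=L^2(\mathbb P)$ for the real square-integrable random variables, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use the same symbol for the norm of $L^2(\mathbb P\otimes\mathbb P)$. On the product space, a prime denotes the independent copy living on the second factor, and $\mathbb E'$ integrates over that factor. The vector $X_{-i}$ is $X$ without its $i$-th coordinate, and $e_i$ is the $i$-th basis vector. We set

$$
\chi(t)=e^{-2\pi\sqrt{-1}\,t},\qquad \hat u(\xi)=\mathbb E[u\,\chi(\xi\cdot X)].
$$

The right derivative of $s\mapsto\mathcal J(\beta+sv,\lambda)$ at $0$ is $\mathrm D\mathcal J(\beta,\lambda)[v]$. A point $\beta$ is *directionally stationary* if this is nonnegative for every $v$.

## 2 Preliminaries

### 2.1 Translation Invariant Kernels

Let $H$ have reproducing kernel $K(x-x')$, where $K(x)=\int\chi(\omega\cdot x)k(\omega)\,d\omega$ for an even, strictly positive probability density $k$. Define

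$$
K_\beta=K(\beta\circ(X-X')),\qquad T_\beta u=\mathbb E'[K_\beta u'].
$$

The operator $T_\beta$ is bounded and self-adjoint on $L^2$. By Fubini's theorem,

$$
\langle u,T_\beta u\rangle=\mathbb E[uu'K_\beta]=\int|\hat u(\beta\circ\omega)|^2k(\omega)\,d\omega\ \ge 0. \tag{2.1}
$$

We call $K$ an *$\ell_1$-type kernel* if

$$
K(x)=\psi(\|x\|_1),\qquad \psi(z)=\int e^{-tz}\mu(dt),
$$

where $\mu$ is a probability measure on $(0,\infty)$ with finite mean. (In [1], $\mu$ has compact support.) The Laplace kernel is the case $\mu=\delta_1$. The derivative $\psi'$ is bounded and continuous on $[0,\infty)$.

The function $e^{-t\|x\|_1}$ is the Fourier transform of the density $q_t(\omega)=\prod_j 2t/(t^2+4\pi^2\omega_j^2)$. Hence $k=\int q_t\,\mu(dt)$, and

$$
L_\beta:=-\psi'(\|\beta\circ(X-X')\|_1)=\int\chi\big((\beta\circ\omega)\cdot(X-X')\big)\,\ell(\omega)\,d\omega, \tag{2.2}
$$

where $\ell=\int t\,q_t\,\mu(dt)$ is strictly positive and integrable.

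### 2.2 Kernel Ridge Regression

For $\lambda>0$, the coercive quadratic problem (1.1) has a unique minimizer $f$. We denote its residual by $r_{\beta,\lambda}=Y-f(\beta\circ X)$. For $\lambda=0$ we put $r_{\beta,0}=Y-\mathbb E[Y\mid\beta\circ X]$.

**Lemma 1.** *For every $\lambda\ge0$, the residual $r=r_{\beta,\lambda}$ satisfies*

$$
T_\beta r=\lambda(Y-r),\qquad \|r\|\le\|Y\|. \tag{2.3}
$$

*For $\lambda>0$, we also have $\mathcal J(\beta,\lambda)=\langle Y,r\rangle$.*

*Proof.* For $\lambda=0$, both claims hold because $r$ is orthogonal to all square-integrable functions of $\beta\circ X$.

For $\lambda>0$, optimality of $f$ gives $\mathbb E[r\,g(\beta\circ X)]=\lambda\langle f,g\rangle_H$ for all $g\in H$. Taking $g=K(\cdot-z)$, for which $\langle f,g\rangle_H=f(z)$, gives $T_\beta r=\lambda f(\beta\circ X)=\lambda(Y-r)$. Taking $g=f$ gives $\lambda\|f\|_H^2=\langle r,Y-r\rangle$, so $\mathcal J=\langle Y,r\rangle$. Comparison with the zero function gives $\|r\|^2\le\mathcal J\le\|Y\|^2$. ∎

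### 2.3 First Variation

Fix $\lambda>0$ and drop it from the notation for residuals. For any $\beta,\gamma\in\mathbb R^d$, equation (2.3) gives

$$
(T_\gamma+\lambda)(r_\gamma-r_\beta)=(T_\beta-T_\gamma)r_\beta .
$$

Since $T_\gamma\ge0$, taking norms yields

$$
\lambda\|r_\gamma-r_\beta\|\le\|K_\beta-K_\gamma\|\,\|Y\|\longrightarrow0\qquad(\gamma\to\beta). \tag{2.4}
$$

Since $(T_\gamma+\lambda)r_\gamma=\lambda Y$, taking the inner product with $r_\gamma$ instead yields

$$
\lambda\big(\mathcal J(\gamma,\lambda)-\mathcal J(\beta,\lambda)\big)=\mathbb E\big[r_\gamma\,r_\beta'\,(K_\beta-K_\gamma)\big]. \tag{2.5}
$$

From now on, unless stated otherwise, $K$ is of $\ell_1$ type and $i$ is a fixed index with $\mathbb E[X_i^2]<\infty$. Define

$$
Q_\beta(u)=\mathbb E\big[uu'\,L_\beta\,|X_i-X_i'|\big],\qquad u\in L^2 .
$$

**Lemma 2.** *If $\beta_i\ge0$ and $\lambda>0$, then $\mathrm D\mathcal J(\beta,\lambda)[e_i]$ exists and equals $Q_\beta(r_{\beta,\lambda})/\lambda$.*

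*Proof.* Put $\gamma=\beta+se_i$ in (2.5), divide by $s$, and let $s\downarrow0$. The quotient $(K_\beta-K_\gamma)/s$ tends pointwise to $L_\beta|X_i-X_i'|$. It is dominated by $\|\psi'\|_\infty|X_i-X_i'|$, so it converges in $L^2(\mathbb P\otimes\mathbb P)$. By (2.4), $r_\gamma r_\beta'\to r_\beta r_\beta'$ in the same space. ∎

## 3 Stationary Points: Relevant Feature Recovery

### 3.1 The Sign of the Quadratic Form

With $\nu(d\zeta)=d\zeta/(2\pi^2\zeta^2)$ on $\mathbb R$, we have the elementary formula

$$
|x|=\int(1-\cos2\pi\zeta x)\,\nu(d\zeta). \tag{3.1}
$$

**Lemma 3.** *If $u\in L^2$ and $\langle u,T_\beta u\rangle=0$, then*

$$
Q_\beta(u)=-\iint|\hat u(\beta\circ\omega+\zeta e_i)|^2\,\ell(\omega)\,d\omega\,\nu(d\zeta).
$$

*In particular, $Q_\beta(u)<0$ unless $\mathbb E[u\mid X_B]=0$, where $B=\operatorname{supp}(\beta)\cup\{i\}$.*

*Proof.* Multiply (2.2) by $uu'\chi(\zeta(X_i-X_i'))$, then take expectations and real parts. This gives

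$$
G(\zeta):=\mathbb E\big[uu'L_\beta\cos2\pi\zeta(X_i-X_i')\big]=\int|\hat u(\beta\circ\omega+\zeta e_i)|^2\,\ell(\omega)\,d\omega .
$$

The hypothesis and (2.1) give $G(0)=0$. By (3.1),

$$
Q_\beta(u)=\int\big(G(0)-G(\zeta)\big)\,\nu(d\zeta),
$$

which is the stated formula. Fubini's theorem applies because $1-\cos\ge0$ and $uu'L_\beta|X_i-X_i'|$ is integrable.

If $Q_\beta(u)=0$, the continuous function $\hat u$ vanishes at every vector supported in $B$. The finite signed measure $F\mapsto\mathbb E[u\mathbf 1\{X_B\in F\}]$ then has zero Fourier transform, so it is zero. ∎

The signal strength used in [1] is

$$
\mathcal M_i(\beta)=\iint\Big|\mathbb E\big[(Y-\mathbb E[Y\mid X_{\operatorname{supp}(\beta)}])\,\chi(\omega\cdot(\beta\circ X)+\zeta X_i)\big]\Big|^2\ell(\omega)\,d\omega\,\nu(d\zeta).
$$

By Lemmas 1 and 3, it is given by the same quadratic form at $\lambda=0$:

$$
\mathcal M_i(\beta)=-Q_\beta(r_{\beta,0}). \tag{3.2}
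$$

### 3.2 Recovery of Main Effects and Interactions

**Theorem 1.** *Let $K$ be an $\ell_1$-type kernel and let $\mathbb E[X_i^2]<\infty$. Let $i\in S\subset\{1,\dots,d\}$ and $A=S\setminus\{i\}$. Assume that*

*(a) $\mathbb E[Y\mid X_S]\ne\mathbb E[Y\mid X_A]$ in $L^2$;*

*(b) $X_i$ and $X_{-i}$ are conditionally independent given $X_A$.*

*Let $\mathsf C$ be a compact subset of $\{\beta:\beta_i=0,\ \beta_j\ne0\text{ for all }j\in A\}$. Then there are $\varepsilon,\lambda_0>0$ such that, for all $\beta\in\mathsf C$ and $\lambda\in(0,\lambda_0)$,*

$$
\mathcal M_i(\beta)\ge\varepsilon\qquad\text{and}\qquad\lambda\cdot\mathrm D\mathcal J(\beta,\lambda)[e_i]\le-\varepsilon .
$$

**Remark 1.** In [1], $S$ is contained in the set $S_*$ of relevant features. These are assumed to be mutually independent, and jointly independent of the other features. Then $X_i$ is independent of $X_{-i}$, which implies (b). Thus Theorem 1 contains the interaction theorem [1, Theorem 13]. The case $S=\{i\}$ contains the main effect theorem [1, Theorem 12].

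*Proof of Theorem 1.* By Lemma 2 and (3.2), it suffices to find $n$ such that $Q_\beta(r_{\beta,\lambda})\le-1/n$ for all $\beta\in\mathsf C$ and $\lambda\in[0,1/n)$. Suppose there is no such $n$. Then there are $\beta^{(n)}\in\mathsf C$ and $\lambda_n\in[0,1/n)$ whose residuals $r_n$ satisfy

$$
Q_{\beta^{(n)}}(r_n)>-1/n .
$$

Since $\|r_n\|\le\|Y\|$, we may pass to a subsequence along which $\beta^{(n)}\to\beta\in\mathsf C$ and $r_n\to r$ weakly in $L^2$.

The products $r_nr_n'$ converge weakly to $rr'$ in $L^2(\mathbb P\otimes\mathbb P)$. Indeed, they are bounded in norm, and they converge against every product $uv'$ with $u,v\in L^2$; these products span a dense subspace. By dominated convergence, $K_{\beta^{(n)}}$ and $L_{\beta^{(n)}}|X_i-X_i'|$ converge strongly in the same space. Pairing the weak limit with these strong limits, and using (2.3), we obtain

$$
\langle r,T_\beta r\rangle=\lim_n\lambda_n\langle r_n,Y-r_n\rangle=0,
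\qquad
Q_\beta(r)=\lim_nQ_{\beta^{(n)}}(r_n)\ge0 .
$$

Since $S\subset\operatorname{supp}(\beta)\cup\{i\}$, Lemma 3 gives $\mathbb E[r\mid X_S]=0$.

On the other hand, each $Y-r_n$ is a function of $X_{-i}$, because $\beta^{(n)}_i=0$. Closed subspaces of $L^2$ are weakly closed, so $h=Y-r$ is also a function of $X_{-i}$. Therefore

$$
\mathbb E[Y\mid X_S]=\mathbb E[h\mid X_S]=\mathbb E[h\mid X_A],
$$

where the last equality follows from (b). Thus $\mathbb E[Y\mid X_S]$ is a function of $X_A$, and so equals $\mathbb E[Y\mid X_A]$. This contradicts (a). ∎

**Corollary 1.** *Assume (a) and (b). Let $\mathsf C\subset\mathbb R^d$ be a compact set on which $\beta_j\neq0$ for all $j\in A$. For all sufficiently small $\lambda>0$, every directionally stationary point $\beta_\dagger\in\mathsf C$ has $i\in\operatorname{supp}(\beta_\dagger)$.*

*Proof.* Apply Theorem 1 to $\mathsf C\cap\{\beta_i=0\}$. ∎

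**Remark 2.** Condition (b) cannot simply be deleted from Theorem 1. Let $X$ be Gaussian with standard normal coordinates, where $X_1,X_2$ have correlation $1/2$ and $X_3$ is independent of $(X_1,X_2)$. Put $Y=X_2+X_1X_3$. Then $\mathbb E[Y\mid X_1]=X_1/2$, so $X_1$ has a main effect. However, $r_{e_2,0}=X_1X_3$ is orthogonal to all functions of $(X_1,X_2)$, so $\mathcal M_1(e_2)=0$.

### 3.3 Comparison to Radial Kernels

The contrast with Gaussian kernels drawn in [1, Section 5.1.1] also follows from (2.5). Let $K(x)=\psi(\|x\|_2^2)$, and assume $\mathbb E[Y]=0$ and $\mathbb E[X_i^4]<\infty$. Then $r_{0,\lambda}=Y$, and the limit argument of Lemma 2 gives

$$
\lim_{s\downarrow0}\frac{\lambda}{s^2}\big(\mathcal J(se_i,\lambda)-\mathcal J(0,\lambda)\big)=-\psi'(0)\,\mathbb E[YY'(X_i-X_i')^2]=2\psi'(0)\,(\mathbb E[YX_i])^2 .
$$

Through second order at the origin, such a kernel sees only linear correlation.

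## 4 Open Problems

- (Dependence) The example in Remark 2 concerns the derivative in one coordinate. Can stationarity in all coordinates at once replace condition (b)?

- (Unbounded weights) As in [1], the threshold $\lambda_0$ depends on $\mathsf C$. Which features are retained by stationary points whose norms diverge as $\lambda\to0$?

## Appendix A. Companion Results

### A.1 A Quantitative Expansion

Compactness gives no rate in $\lambda$. For readers who need one, we recover [1, Theorem 10] with an explicit constant. The idea of centering comes from [1, 2]. We apply it to the distance, as in [7].

Put $h_\zeta=\chi(\zeta X_i)-\mathbb E[\chi(\zeta X_i)]$. The leading term in [1] can be written as

$$
\mathcal M_i(\beta,\lambda)=\iint\big|\mathbb E[r_{\beta,\lambda}\,h_\zeta\,\chi(\omega\cdot(\beta\circ X))]\big|^2\ell(\omega)\,d\omega\,\nu(d\zeta).
$$

**Proposition 2.** *If $\mu$ is concentrated on $(0,M]$, $\beta_i\ge0$ and $\lambda>0$, then*

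$$
\big|\lambda\,\mathrm D\mathcal J(\beta,\lambda)[e_i]+\mathcal M_i(\beta,\lambda)\big|\le M\,\mathbb E[Y^2]\sqrt{2\lambda\operatorname{Var}(X_i)} .
$$

*Proof.* Write $r=r_{\beta,\lambda}$ and $\rho=\int|h_\zeta|^2d\nu$. By (3.1), $|X_i-X_i'|=\frac12\int|h_\zeta-h_\zeta'|^2d\nu$. Applying $\mathbb E'$ gives $\rho\le2\,\mathbb E'|X_i-X_i'|$, so $\|\rho\|\le2\sqrt{2\operatorname{Var}(X_i)}$. Expanding the square inside $Q_\beta$ and using (2.2) gives

$$
Q_\beta(r)=\mathbb E[\rho\,rr'L_\beta]-\mathcal M_i(\beta,\lambda).
$$

By (2.2), (2.1) and $\ell\le Mk$,

$$
|\mathbb E[\rho\,rr'L_\beta]|\le M\,\mathbb E|\rho r|\int|\hat r(\beta\circ\omega)|\,k(\omega)\,d\omega\le M\|\rho\|\,\|Y\|\,\langle r,T_\beta r\rangle^{1/2}.
$$

Finally, $\langle r,T_\beta r\rangle=\lambda\langle r,Y-r\rangle\le\lambda\|Y\|^2/4$. Lemma 2 completes the proof. ∎

Suppose also that $\beta_i=0$ and that $X_i$ is independent of $X_{-i}$. Then $h_\zeta$ is orthogonal to functions of $\beta\circ X$, so $r_{\beta,\lambda}$ may be replaced by $r_{\beta,0}$ in $\mathcal M_i(\beta,\lambda)$. The centering in $h_\zeta$ then contributes nothing, and $\mathcal M_i(\beta,\lambda)=\mathcal M_i(\beta)$. This gives the expansion of [1, Theorem 11].

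### A.2 Irrelevant Feature Elimination

Here $K$ is any kernel from Section 2.1. Following [1, Sections 3 and 4], which build on [3, 4], we regard weight on irrelevant features as added input noise. The dual form of ridge regression [8] shortens the argument.

**Proposition 3.** *Suppose that $\mathbb E[Y\mid X]=\mathbb E[Y\mid X_{S_*}]$, that $X_{S_*}$ and $X_{S_*^c}$ are independent, and that no coordinate of $X_{S_*^c}$ is almost surely constant. Given $\beta$, let $v_j=-\beta_j$ for $j\notin S_*$ and $v_j=0$ otherwise. For every $\lambda>0$:*

*(i) $\mathcal J(\beta+v,\lambda)\le\mathcal J(\beta,\lambda)$;*

*(ii) if $X_{S_*^c}$ is Gaussian, then $\limsup_{s\downarrow0}\,s^{-1}\big(\mathcal J(\beta+sv,\lambda)-\mathcal J(\beta,\lambda)\big)\le0$.*

*Both inequalities are strict if $v\ne0$ and $\mathcal J(\beta,\lambda)<\mathbb E[Y^2]$.*

*Proof.* Replacing $Y$ by $\mathbb E[Y\mid X]$ changes $\mathcal J$ and $\mathbb E[Y^2]$ by the same constant. We may therefore assume that $Y$ is a function of $X_{S_*}$.

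Lemma 1 applies with any random vector $W$ in place of $\beta\circ X$. Completing the square shows that the minimum value for the input $W$ equals

$$
\max_{u\in L^2}\ 2\langle Y,u\rangle-\|u\|^2-\frac1\lambda\int|\mathbb E[u\,\chi(\omega\cdot W)]|^2k(\omega)\,d\omega,
$$

with the maximum attained at the residual.

Suppose that $\xi$ is independent of $(X,Y)$ and that $(\gamma\circ X+\xi,Y)$ has the same law as $(\beta\circ X,Y)$. Put $\varphi(\omega)=\mathbb E[\chi(\omega\cdot\xi)]$. Taking $W=\gamma\circ X+\xi$ and $u=r_\gamma$ gives

$$
\mathcal J(\beta,\lambda)-\mathcal J(\gamma,\lambda)\ge\frac1\lambda\int\big(1-|\varphi(\omega)|^2\big)\,|\hat r_\gamma(\gamma\circ\omega)|^2k(\omega)\,d\omega\ \ge0. \tag{A.1}
$$

For strictness, note that $\mathcal J(\gamma,\lambda)<\mathbb E[Y^2]$ implies $T_\gamma r_\gamma=\lambda(Y-r_\gamma)\neq0$. By (2.1), $\hat r_\gamma(\gamma\circ\omega)$ is then nonzero on a set of positive measure.

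Let $Z=-v\circ X$. For (i), take $\gamma=\beta+v$ and let $\xi$ be an independent copy of $Z$. If $v\ne0$, then $\xi$ is nonconstant, so $\{|\varphi|=1\}$ is a proper closed subgroup of $\mathbb R^d$ and has measure zero. Both claims in (i) follow from (A.1).

For (ii), let $\Sigma=\operatorname{Cov}(Z)$. For $0<s<1$, take $\gamma=\beta+sv$ and $\xi\sim\mathsf N\big(s\,\mathbb E[Z],(2s-s^2)\Sigma\big)$. Divide (A.1) by $s$. Fatou's lemma and (2.4) give

$$
\liminf_{s\downarrow0}\frac{\mathcal J(\beta,\lambda)-\mathcal J(\beta+sv,\lambda)}{s}\ge\frac{8\pi^2}{\lambda}\int\omega^\top\Sigma\omega\;|\hat r_\beta(\beta\circ\omega)|^2k(\omega)\,d\omega .
$$

If $v\ne0$, then $\Sigma\neq0$, so $\omega^\top\Sigma\omega>0$ almost everywhere. Both claims in (ii) follow. ∎

Parts (i) and (ii) give Theorems 4 and 8 of [1].

Exact recovery at global minimizers [1, Theorem 7] now follows as it does there. Suppose that $Y=\mathbb E[Y\mid X]\ne0$ and that $S_*$ is contained in every $S$ with $\mathbb E[Y\mid X_S]=Y$. Let $\mathbf 1$ be the all-ones vector. By (2.1), every $u\in\ker T_{\mathbf 1}$ has $\mathbb E[u\mid X]=0$ and is thus orthogonal to $Y$. The spectral theorem gives

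$$
\mathcal J(\mathbf 1,\lambda)=\lambda\langle Y,(T_{\mathbf 1}+\lambda)^{-1}Y\rangle\longrightarrow0\qquad(\lambda\downarrow0).
$$

Also, $\mathcal J(\beta,\lambda)\ge\|Y-\mathbb E[Y\mid X_{\operatorname{supp}(\beta)}]\|^2$, which has a positive minimum over the finitely many supports not containing $S_*$. For small $\lambda$, every global minimizer therefore has $\operatorname{supp}(\beta)\supset S_*$ and $\mathcal J(\beta,\lambda)<\mathbb E[Y^2]$. Part (i) then gives $\operatorname{supp}(\beta)=S_*$.
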